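\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\Ks}{\ensuremath{K^{\#}}}
\newcommand{\cl}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\CG}{\textsc{Counting-Graph}}
\newcommand{\CT}{\textsc{Counting-Tree}}
\newcommand{\MG}{\textsc{Majority-Graph}}
\newcommand{\MT}{\textsc{Majority-Tree}}
\newcommand{\match}{\mathsf{match}}
\newcommand{\cpy}{\mathsf{copy}}
\newcommand{\sw}{\mathsf{switch}}
\newcommand{\link}{\mathsf{link}}
\newcommand{\col}{\mathit{col}}
\newcommand{\til}{\mathrm{til}}

\title{On Counting Graphs of Binary-Encoded Size for Modal Logic:\\
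\#EXPTIME-Completeness at Modal Depth Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Schwarzentruber showed that counting the $n$-vertex graphs that satisfy a formula of modal logic with counting is in \cl{\#EXPTIME} and is \cl{PSPACE}-hard, when $n$ is in binary. We close this gap. For binary $n$, the problem is \cl{\#EXPTIME}-complete under reductions that scale and shift the count by explicit amounts. Deciding whether at least half of the graphs satisfy the formula is \cl{PEXP}-complete under many-one reductions. Both results hold for standard modal formulas of depth two, whereas depth one lies in the counting hierarchy. Counting trees is \cl{\#PSPACE}-complete up to scaling. With a binary branching factor, the majority problems for trees of fixed modal depth capture exactly the counting hierarchy.
\end{abstract}

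\section{Introduction}

A specification that fails in some models may still hold in most of them. This is the usual situation for a learned classifier. Graph neural networks with truncated ReLU have the expressive power of the modal logic with counting \Ks{} \cite{NSST,BLMT}, which led Ghosh and Schwarzentruber \cite{GS} to study the number of graphs, or of trees, that satisfy a \Ks-formula $\phi$.

Their bounds are tight for graphs whose number $n$ of vertices is in unary. For binary $n$, they place the problem between \cl{PSPACE} and \cl{\#EXPTIME}. For trees, they prove a \cl{\#PSPACE} upper bound on counting and \cl{PSPACE}-completeness of a threshold problem. We show that both counting upper bounds are optimal, and we determine the role of the modal depth (see Figure~\ref{fig:results}).

\begin{itemize}
\item \emph{Counting graphs.} For binary $n$, counting is \cl{\#EXPTIME}-complete, and comparing the proportion of $\phi$-graphs with $1/2$ is \cl{PEXP}-complete (Theorem~\ref{thm:main}, our main result). Standard modal formulas of depth two suffice. The \cl{PEXP}-completeness persists on undirected graphs and on partial orders. At depth one, both problems fall into the counting hierarchy \cl{CH}, even for \Ks.
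\item \emph{Existence of a graph.} For binary $n$ and unbounded depth, deciding whether the count is positive is \cl{NEXPTIME}-complete, even without propositions (Theorem~\ref{thm:nexp}). This is the problem shown \cl{PSPACE}-hard in \cite{GS}.
\item \emph{Counting trees.} The problem is \cl{\#PSPACE}-complete (Theorem~\ref{thm:pspace}). At each fixed modal depth the upper bound improves to \cl{CH}. With a binary branching factor, every level of \cl{CH} is reached at some fixed depth (Theorem~\ref{thm:ch}).
\end{itemize}

\begin{figure}[t]
\centering\small
\begin{tabular}{l|l|l|l}
 & Counting, in \cite{GS} & Counting, here & Majority\\
\hline
Trees, fixed depth & in \cl{\#PSPACE} & in \cl{FCH} & in \cl{CH}; at depth $2d$,\\
 & & & $\cl{C}_{d+1}\cl{P}$-hard\\
Trees, any depth & in \cl{\#PSPACE}, & \cl{\#PSPACE}-complete & \cl{PSPACE}-complete\\
 & \cl{PSPACE}-hard & & (essentially \cite{GS})\\
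\hline
Graphs, depth $\le 1$ & in \cl{\#EXPTIME} & in \cl{FCH} & in \cl{CH}\\
Graphs, depth $2$ & in \cl{\#EXPTIME} & \cl{\#EXPTIME}-complete & \cl{PEXP}-complete\\
Graphs, any depth & in \cl{\#EXPTIME}, & \cl{\#EXPTIME}-complete & \cl{PEXP}-complete\\
 & \cl{PSPACE}-hard & &
\end{tabular}
\caption{Results for $n$ in binary. Upper bounds hold for \Ks{} and lower bounds for standard modal logic. \cl{FCH} is the function version of \cl{CH}. Completeness for counting classes is under the affine reductions of Definition~\ref{def:red}.}
\label{fig:results}
\end{figure}

Depth two calls for an indirect argument. A satisfiable standard modal formula of fixed depth has a model of polynomial size, so it cannot force an exponentially large grid. We write instead \emph{two} formulas that differ in one parity constraint. Their models cancel in pairs as soon as a vertex or an edge of the grid is missing. The difference of the two counts therefore sees only complete grids.

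All our lower bounds concern exact counts and exact comparisons. We make no claim about additive approximation, or about the convergence questions of \cite{GS}.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:background} and~\ref{sec:problems} fix the logic and the problems. Section~\ref{sec:complexity} contains the proofs, first for trees and then for graphs. Section~\ref{sec:open} lists open problems.

\section{Related Work}\label{sec:related}

The counting problems and their general upper bounds come from \cite{GS}. Torfah and Zimmermann \cite{TZ} studied similar questions for linear temporal logic. The class \cl{\#PSPACE} was studied by Ladner \cite{Ladner}; our hardness proof for it is a counting version of Savitch's recursion \cite{Savitch}.

The closest lower bounds come from description logics. Tobies \cite{Tobies} proved \cl{NEXPTIME}-hardness by using cardinality restrictions to force an exponential torus. Cozman and Polastro \cite{CP} obtained \cl{PEXP}-completeness of inference in probabilistic description logics based on $\mathcal{ALC}$; see also Cozman and Mau\'a \cite{CM}. Their input is a terminology that may contain several roles and numerical probabilities, together with evidence. Theorem~\ref{thm:main} uses one formula of depth two, one relation, the uniform distribution and no conditioning.

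Halpern \cite{Halpern} classified modal satisfiability by depth and by number of propositions. In particular, it is in \cl{NP} at fixed depth. Corollary~\ref{cor:dichotomy} is the analogous classification for counting graphs. Our Theorem~\ref{thm:nexp} is an adaptation of known ideas: it combines a torus in the style of Tobies with an elimination of propositions in the style of \cite{Halpern,CR}, while keeping the count exact.

The parity gadget in the main proof goes back to Tseitin \cite{Tseitin} and to Cai, F\"urer and Immerman \cite{CFI}. Curticapean \cite{Curticapean} used such gadgets to cancel unwanted terms in homomorphism counts. Our contribution is to realise this cancellation with two short modal formulas, on every frame of the prescribed size at once.

Our upper bounds use arithmetic in the counting hierarchy \cite{HAB,Burgisser}, the extraction of coefficients as digits \cite{Burgisser,KP}, and the summation over types known from two-variable model counting \cite{BVGS}. The lower bound of Theorem~\ref{thm:ch} is in the spirit of the simulation of threshold circuits by constant-depth arithmetic circuits \cite{AAD}. In our setting, modal formulas provide only $n$-th powers in place of general products.

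\section{Background and Preliminaries}\label{sec:background}

\subsection{Kripke models}

A \emph{frame} is a finite directed graph $(W,R)$, with loops allowed. We call the elements of $R$ \emph{arcs}. A \emph{model} adds a valuation $V:W\to 2^{\mathcal P}$, where $\mathcal P$ is a set of propositions. A pointed model has a distinguished vertex, its \emph{root}.

\subsection{Syntax and truth conditions}

Formulas and expressions of \Ks{} are given by
\[
\phi ::= p\mid\neg\phi\mid\phi\vee\phi\mid\xi\ge 0,
\qquad
\xi ::= c\mid 1_\phi\mid\#\phi\mid\xi+\xi\mid c\times\xi,
\]
where $c$ is an integer in binary. At a vertex $v$, the value of $1_\phi$ is the truth value of $\phi$ at $v$, and the value of $\#\phi$ is the number of successors of $v$ that satisfy $\phi$. The other symbols have their usual meaning. The \emph{modal depth} $md(\phi)$ is the nesting depth of $\#$.

\emph{Standard modal logic} is the fragment built from propositions and $\top$ by Boolean connectives and $\Diamond\phi:=(\#\phi\ge1)$. As usual, $\Box\phi:=\neg\Diamond\neg\phi$. A \emph{block} is a tuple of propositions, often read as a binary number. Comparisons of blocks, and the bits of $u\pm1$ modulo $2^k$ for a $k$-bit block $u$, have Boolean formulas of polynomial size. We write $[E]\in\{0,1\}$ for the truth value of a statement $E$.

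\subsection{Complexity classes}

The classes \cl{\#P}, \cl{\#PSPACE} and \cl{\#EXPTIME} count the accepting computations of always-halting nondeterministic machines that run in polynomial time, polynomial space and time $2^{\mathrm{poly}}$, respectively. The class \cl{PEXP} consists of the languages $\{x: f(x)\ge g(x)\}$ with $f,g\in\cl{\#EXPTIME}$. It is the exponential analogue of \cl{PP}. The counting hierarchy \cl{CH} is the union of the classes $\cl C_0\cl P=\cl P$ and $\cl C_{i+1}\cl P=\cl{PP}^{\cl C_i\cl P}$. We have
\[
\cl{CH}\subseteq\cl{PSPACE}\subseteq\cl{NEXPTIME}\subseteq\cl{PEXP}.
\]
A function $F$ with values in $\mathbb N$ is in \cl{FCH} if $F(x)$ has at most $2^{\mathrm{poly}(|x|)}$ bits and the language $\{(x,i):\text{bit $i$ of $F(x)$ is }1\}$, with $i$ in binary, is in \cl{CH}. We use the following consequence of the uniform threshold circuits of \cite{HAB}; see \cite[Theorem~3.10]{Burgisser}.

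\begin{lemma}\label{lem:closure}
Let $F,G\in\cl{FCH}$ and let $p$ be a polynomial. The sum and the product of $F(x,y)$ over $y\in\{0,1\}^{p(|x|)}$ are in \cl{FCH}. So are $\max(F-G,0)$ and, if $G>0$, the quotient $\lfloor F/G\rfloor$. The language $\{x:F(x)\ge G(x)\}$ is in \cl{CH}.
\end{lemma}

In particular, \cl{FCH} is closed under powers with a binary exponent. It contains factorials and binomial coefficients of binary numbers.

\section{Counting models}\label{sec:problems}

We follow \cite{GS}. Models are taken over the propositions that occur in $\phi$, and isomorphic models are not identified.

\subsection{Counting graphs}

Let $\mathcal G_n^\phi$ be the set of models on $\{1,\dots,n\}$ in which $\phi$ holds at the root $1$. Let $\mu_n(\phi)$ be their proportion among all models on $\{1,\dots,n\}$.

\begin{definition}
On input $(\phi,n)$, the problem \CG{} asks for $|\mathcal G_n^\phi|$, and \MG{} asks whether $\mu_n(\phi)\ge1/2$.
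\end{definition}

\subsection{Counting trees}

Let $\mathcal T_{n,d}^\phi$ be the set of valuations of the complete ordered $n$-ary tree of depth $d$ that make $\phi$ true at the root. Let $\mu_n^{\mathcal T}(\phi)$ be their proportion for $d=md(\phi)$.

\begin{definition}
On input $(\phi,n)$, the problem \CT{} asks for $|\mathcal T^\phi_{n,md(\phi)}|$, and \MT{} asks whether $\mu^{\mathcal T}_n(\phi)\ge1/2$.
\end{definition}

Proportions do not change if we add unused propositions or make the tree deeper. From now on, $n$ is in binary unless stated otherwise.

\subsection{Reductions}

For decision problems we use polynomial-time many-one reductions. Counts of labelled models contain symmetry factors of exponential length, so for counting problems we use the following notion.

\begin{definition}\label{def:red}
An \emph{affine reduction} from $f$ to $g$ maps $x$, in polynomial time, to an instance $I$ and to integers $\lambda_0\ge0$ and $\lambda_1\ge1$ such that
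\[
g(I)=\lambda_0+\lambda_1f(x).
\]
Each $\lambda_i$ is written as a product of terms $u^v$ and $u!$, with $u,v$ in binary. The reduction is \emph{multiplicative} if $\lambda_0$ is always $0$.
\end{definition}

By Lemma~\ref{lem:closure}, if $f$ reduces to a function of \cl{FCH}, then $f\in\cl{FCH}$.

\section{Complexity of Counting models}\label{sec:complexity}

We start with three tools that serve for both trees and graphs. The first one subtracts proportions. For a fresh proposition $p$, let
\[
\sw(\phi,\psi):=(p\wedge\phi)\vee(\neg p\wedge\neg\psi).
\]
The value of $p$ at the root is independent of $\phi$ and $\psi$. Hence, for $\mu=\mu_n$ and for $\mu=\mu_n^{\mathcal T}$,
\begin{equation}\label{eq:switch}
\mu(\sw(\phi,\psi))=\tfrac12+\tfrac12\bigl(\mu(\phi)-\mu(\psi)\bigr).
\end{equation}

The second tool compares a vertex with its successors. For a tuple $X$ of Boolean formulas, let $X(v)$ be its tuple of truth values at $v$.

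\begin{lemma}\label{lem:match}
Fix $q$. For $s=1,\dots,q$, let $X^s$ and $Y^s$ be tuples of Boolean formulas of equal length. One can build in polynomial time a standard modal formula
\[
\match(X^1\triangleright Y^1,\dots,X^q\triangleright Y^q)
\]
of depth at most one that holds at $v$ iff every successor $w$ of $v$ satisfies $X^s(v)=Y^s(w)$ for some $s$.
\end{lemma}

\begin{proof}
Take the conjunction, over all positions $i_1,\dots,i_q$ and all $e_1,\dots,e_q\in\{\top,\bot\}$, of
\[
\Bigl(\bigwedge_s(X^s_{i_s}\leftrightarrow e_s)\Bigr)\rightarrow\Box\bigvee_s(Y^s_{i_s}\leftrightarrow e_s).
\]
It fails at $v$ iff there is a successor $w$ such that, for each $s$, the tuples $X^s(v)$ and $Y^s(w)$ differ at some position $i_s$.
\end{proof}

\begin{example}
The formula $\cpy(X):=\match(X\triangleright X)$ says that all successors inherit the value of $X$. For a single proposition $p$, it is equivalent to $(p\to\Box p)\wedge(\neg p\to\Box\neg p)$.
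\end{example}

The third tool counts tuples of successors. For a vector $s$, we write $z^s=\prod_jz_j^{s_j}$.

\begin{lemma}\label{lem:coef}
Let $c(x,\tau)$ be in \cl{FCH}, where $\tau\in\{0,1\}^\ell$ and $\ell\le\mathrm{poly}(|x|)$ is computable from $x$ in polynomial time. The coefficient of $z^s$ in $(\sum_\tau c(x,\tau)z^\tau)^n$ is in \cl{FCH}, as a function of $x$, $n$ and $s\in\{0,\dots,n\}^\ell$.
\end{lemma}

\begin{proof}
The number $B=2+(\sum_\tau c(x,\tau))^n$ exceeds every coefficient. Substitute $z_j=B^{(n+1)^{j-1}}$. The coefficient is the base-$B$ digit of the result at position $\sum_js_j(n+1)^{j-1}$. All exponents have polynomially many bits, so Lemma~\ref{lem:closure} applies.
\end{proof}

\subsection{Complexity of Counting Tree Models}

\begin{theorem}\label{thm:pspace}
\CT{} is \cl{\#PSPACE}-complete under multiplicative reductions. Hardness holds for standard modal logic and $n=2$.
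\end{theorem}

\begin{proof}
\textbf{Upper Bound.} Membership in \cl{\#PSPACE} is proved in \cite{GS}.

\textbf{Lower Bound.} Let $f\in\cl{\#PSPACE}$ and fix an input $x$. After adding a deterministic clean-up phase, the machine has a single accepting configuration $c_1$. We make $c_1$ its own unique successor. Encode configurations by words of a polynomial length $d$. Let $c_0$ be the initial configuration, and let $\mathsf{step}(u,v)$ be a Boolean formula of polynomial size for the successor relation. The machine halts within $2^d$ steps, so $f(x)$ is the number of walks of length $2^d$ from $c_0$ to $c_1$.

Take $d$-bit blocks $u,v,w$ and a proposition $b$. Define
\begin{align*}
\rho_0&:=\mathsf{step}(u,v)\wedge(w=0),\\
\rho_{j+1}&:=\Diamond b\wedge\Diamond\neg b\wedge\Box\rho_j\wedge
\match\bigl((\bot,u,w)\triangleright(b,u,v),\ (\top,w,v)\triangleright(b,u,v)\bigr).
\end{align*}
Fix the values of $u,v,b$ at the root. We claim that the number of binary trees of depth $j$ that satisfy $\rho_j$ is $2^{2^j-1}$ times the number of walks of length $2^j$ from $u$ to $v$. This is clear for $j=0$. For $j+1$, we choose the midpoint $w$, then which of the two children satisfies $b$, and then one subtree for $(u,w)$ and one for $(w,v)$. The factor becomes $2\cdot(2^{2^j-1})^2=2^{2^{j+1}-1}$.

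Hence $\rho_d\wedge b\wedge(u=c_0)\wedge(v=c_1)$ holds in exactly $2^{2^d-1}f(x)$ trees.
\end{proof}

The proportion of $\sw(\bot,\phi)$ is at least $1/2$ iff no tree satisfies $\phi$. So \MT{} is \cl{PSPACE}-hard. It is in \cl{PSPACE}, as in \cite{GS}, because the bits of a \cl{\#PSPACE} function can be computed in polynomial space \cite{Ladner}. We now fix the depth.

\begin{theorem}\label{thm:ch}
Fix $d\ge0$, and let $n$ be in binary.
\begin{enumerate}
\item For \Ks-formulas of depth at most $d$, \CT{} is in \cl{FCH} and \MT{} is in \cl{CH}.
\item For standard modal formulas of depth at most $2d$, \MT{} is $\cl C_{d+1}\cl P$-hard.
\end{enumerate}
Hence a language is in \cl{CH} iff it reduces to \MT{} at some fixed modal depth.
\end{theorem}

\begin{proof}
\textbf{Upper Bound.} The \emph{$h$-type} of a vertex is the $0/1$ vector of truth values of those subformulas of $\phi$ that have depth at most $h$. Let $c_h(\tau)$ be the number of trees of depth $h$ whose root has $h$-type $\tau$. The function $c_0$ is a sum over valuations, so it is in \cl{FCH}.

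The $(h+1)$-type of a vertex is computable in polynomial time from its valuation $\nu$ and the sum $s$ of the $h$-types of its children. The number of $n$-tuples of subtrees with sum $s$ is the coefficient of $z^s$ in $(\sum_\tau c_h(\tau)z^\tau)^n$. We get $c_{h+1}(\tau')$ by adding these coefficients over the pairs $(\nu,s)$ that yield $\tau'$. By Lemmas~\ref{lem:closure} and~\ref{lem:coef}, $c_{h+1}\in\cl{FCH}$. After $md(\phi)\le d$ steps, we sum over the types that make $\phi$ true. For \MT, we compare the counts for $\phi$ and $\neg\phi$.

\medskip\noindent\textbf{Lower Bound.} The following problem is $\cl C_{d+1}\cl P$-complete \cite{Wagner}. The input is a Boolean formula $g_d(y_0,\dots,y_d)$ over $k$-bit blocks, with binary thresholds $\kappa_0,\dots,\kappa_d$. Going down from $i=d$, let
\[
S_i(y_{<i}):=|\{y_i:g_i(y_{<i},y_i)=1\}|,\qquad g_{i-1}(y_{<i}):=[S_i(y_{<i})\ge\kappa_i].
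\]
The question is whether $S_0\ge\kappa_0$. Put
\[
K:=2^k,\qquad n:=K^3,\qquad \varepsilon_d:=3Ke^{-K/3},\qquad\varepsilon_{i-1}:=25n^2\varepsilon_i .
\]
We can enlarge $k$ by adding dummy variables and scaling the thresholds. Since $d$ is fixed, we may thus assume $25n^2\varepsilon_0\le1$. We may also assume $1\le\kappa_0\le K$, as the other cases are trivial.

Our propositions are the blocks $y_i$, a bit $b$, blocks $j_1,\dots,j_d$ of $k+1$ bits, and a block $z$ of $4k$ bits, which takes $nK$ values. The bit $b$ is a guess for the value of $g_i$, and $j_i$ is a guess for $S_i$. Let $\alpha_d:=(b\leftrightarrow g_d)$, and for $i=d,\dots,1$ let
\begin{align*}
\mathsf{red}_i&:=(z<K\wedge b)\vee(K+j_i\le z<2K),\qquad
\mathsf{blue}_i:=(z<2K)\wedge\neg\mathsf{red}_i,\\
\beta_i&:=\cpy(y_{<i},j_i)\wedge\Box\alpha_i\wedge\Diamond\mathsf{red}_i\wedge\Diamond\mathsf{blue}_i,\\
\alpha_{i-1}&:=(j_i\le K)\wedge(b\leftrightarrow j_i\ge\kappa_i)\wedge\cpy(y_{<i},j_i)\wedge\Box\beta_i .
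\end{align*}
A correct guess $j_i$ balances red and blue, which makes $\beta_i$ slightly more likely. The box in front of $\beta_i$ raises this advantage to the $n$-th power.

The formula $\alpha_0$ has polynomial size and depth $2d$. Outside its modalities, $\alpha_i$ mentions only $y_{\le i}$, $b$ and, if $i<d$, $j_{i+1}$. Likewise $\beta_i$ mentions only $y_{<i}$ and $j_i$. Let $p_i(y,b)$ be the probability of $\alpha_i$ in a uniformly labelled tree, given the values $y$ of $y_{\le i}$ and $b$ at the root.

\begin{fact}\label{fact:amplify}
For each $i$ there is $B_i>0$ such that, for all $y$ and $b$,
\[
0\le p_i(y,b)/B_i-[g_i(y)=b]\le\varepsilon_i .
\]
\end{fact}

\begin{proof}
For $i=d$, take $B_d=1$. Assume the claim for some $i\ge1$, and write $\varepsilon=\varepsilon_i$. Fix values $y'$ of $y_{<i}$ and $j\le K$ of $j_i$ at a vertex. Put $S:=S_i(y')$ and $t:=(S-j)/K\in[-1,1]$.

Call a child \emph{admissible} if it inherits $(y',j)$ and satisfies $\alpha_i$. The probability that a child is admissible and has given values $(y_i,b,z)$ is $C\,p_i((y',y_i),b)$, where $C>0$ depends only on the lengths of the blocks. Let $\Lambda:=CB_inK^2$. Write $\Lambda X$, $\Lambda Y$ and $\Lambda Z$ for the probabilities that a child is admissible and is red, blue, or neither.

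There are $nK^2$ triples $(y_i,b,z)$ with $b=g_i(y',y_i)$. Among them, $KS+K(K-j)$ are red, and $2K^2$ are red or blue. By the induction hypothesis,
\[
X\ge\frac{1+t}n,\qquad Y\ge\frac{1-t}n,\qquad Z\ge1-\frac2n,\qquad X+Y+Z\le1+2\varepsilon .
\]
By inclusion and exclusion, the probability of $\beta_i$ given $(y',j)$ is $\Lambda^nH_j$, where
\[
H_j=(X+Y+Z)^n-(X+Z)^n-(Y+Z)^n+Z^n .
\]
This polynomial is the sum of those terms of the expansion of $(X+Y+Z)^n$ that contain both $X$ and $Y$. Let $F(t)\in[0,1]$ be its value at the three lower bounds above, which sum to $1$. Every term of the expansion is monotone, so
\begin{equation}\label{eq:H}
F(t)\le H_j\le F(t)+(1+2\varepsilon)^n-1\le F(t)+4n\varepsilon .
\end{equation}
Here we used $e^u\le1+2u$ for $u\in[0,1]$. With $q=1-1/n$, the binomial theorem gives
\begin{equation}\label{eq:F}
F(0)-F(t)=\Bigl(q+\frac tn\Bigr)^n+\Bigl(q-\frac tn\Bigr)^n-2q^n\ge q^{n-1}t^2\ge\frac{t^2}3 .
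\end{equation}
Taking $t=1$ shows that $1/3\le F(0)\le1$.

We go one level up. Let $C'>0$ be the probability that a child inherits $(y',j)$. Then
\[
p_{i-1}(y',b)=2^{-k-1}\sum_j(C'\Lambda^nH_j)^n=B_{i-1}\sum_j\bigl(H_j/F(0)\bigr)^n,
\]
where $B_{i-1}:=2^{-k-1}(C'\Lambda^nF(0))^n$, and $j$ ranges over the values $j\le K$ with $[j\ge\kappa_i]=b$. The number $B_{i-1}$ depends on neither $y'$ nor $b$.

The term $j=S$ occurs iff $b=g_{i-1}(y')$. By \eqref{eq:H}, it lies between $1$ and $(1+12n\varepsilon)^n\le1+24n^2\varepsilon$. There are at most $K$ other terms, and they have $|t|\ge1/K$. By \eqref{eq:H} and \eqref{eq:F}, each of them is at most
\[
\Bigl(1-\frac1{3K^2}+12n\varepsilon\Bigr)^n\le e^{-K/3+12n^2\varepsilon}\le3e^{-K/3}.
\]
The total error is therefore nonnegative and at most $24n^2\varepsilon_i+\varepsilon_d\le\varepsilon_{i-1}$.
\end{proof}

Let $\gamma$ be the Boolean formula $z<(\kappa_0-\frac12)n$. It has probability $(\kappa_0-\frac12)/K$ and is independent of $\alpha_0$. By Fact~\ref{fact:amplify},
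\begin{align*}
\tfrac{2K}{B_0}\,\mu_n^{\mathcal T}(\alpha_0\wedge b)&\in[S_0,\ S_0+K\varepsilon_0],\\
\tfrac{2K}{B_0}\,\mu_n^{\mathcal T}(\alpha_0\wedge\gamma)&\in[\kappa_0-\tfrac12,\ \kappa_0-\tfrac12+2K\varepsilon_0].
\end{align*}
Since $2K\varepsilon_0<1/2$, the first quantity is at least the second iff $S_0\ge\kappa_0$. By \eqref{eq:switch}, the pair $(\sw(\alpha_0\wedge b,\alpha_0\wedge\gamma),n)$ is the required instance.
\end{proof}

With unary $n$ and fixed depth, the tree has polynomial size and \MT{} is in \cl{PP}. So the encoding of $n$ matters for trees as well, unless $\cl{CH}=\cl{PP}$.

\subsection{Complexity of Counting Graph Models}

\begin{theorem}\label{thm:main}
Let $n$ be in binary. \CG{} is \cl{\#EXPTIME}-complete under affine reductions, and \MG{} is \cl{PEXP}-complete. Both lower bounds hold for standard modal formulas of depth two.
\end{theorem}

We reduce from counting tilings. For $k\ge2$, put $N:=4^k$ and $D:=\{\pm(1,0),\pm(0,1)\}$. An \emph{address} is an element of $(\mathbb Z/2^k\mathbb Z)^2$. The \emph{torus} $\Gamma_k$ is the simple graph on addresses with edges $\{u,u+\delta\}$ for $\delta\in D$. It is connected and bipartite, with $N$ vertices and $2N$ edges.

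\begin{definition}
A \emph{tiling system} is a triple $\Theta=(k,c,\theta)$. Here $\theta$ is a Boolean formula over a $2k$-bit address block $a$ and four $c$-bit colour blocks $\col_\delta$, for $\delta\in D$. A \emph{tiling} gives four colours to each address $u$, so that $\theta$ holds at $u$ and $\col_\delta(u)=\col_{-\delta}(u+\delta)$ for all $\delta$. We write $\til(\Theta)$ for the number of tilings.
\end{definition}

The next lemma is the usual simulation of machines by tiles. The appendix checks that it preserves the count.

\begin{lemma}\label{lem:tiling}
Let $f\in\cl{\#EXPTIME}$. There is a polynomial $k_0$ with the following property, for every large enough constant $c$. Given $x$ and $k\ge k_0(|x|)$, one can build in time $\mathrm{poly}(|x|,k)$ a system $\Theta=(k,c,\theta)$ with $\til(\Theta)=f(x)$. If $f\in\cl{\#P}$, then $k_0$ can be taken logarithmic.
\end{lemma}

Fix $\Theta$ and let $n:=N+1$. We add a proposition $r$ and four propositions $s_\delta$, called \emph{spins}. There are now $m:=2k+4c+5$ propositions. Using Lemma~\ref{lem:match} with $q=6$, define
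\begin{align*}
\link&:=\match\Bigl(\top\triangleright r,\ \ a\triangleright a,\ \
\bigl((a+\delta,\col_\delta,s_\delta)\triangleright(a,\col_{-\delta},s_{-\delta})\bigr)_{\delta\in D}\Bigr),\\
\mathsf{par}_0&:=\neg\bigoplus_{\delta\in D}s_\delta,
\qquad\qquad
\mathsf{par}_1:=\Bigl(\bigoplus_{\delta\in D}s_\delta\Bigr)\leftrightarrow(a=0),\\
\phi_e&:=r\wedge\Box\bigl(r\vee(\theta\wedge\link\wedge\mathsf{par}_e)\bigr)\qquad(e=0,1).
\end{align*}
Thus $\link$ allows three kinds of successors: those that satisfy $r$, those with the same address, and those with a neighbouring address whose facing colour and spin agree with the current ones. It does not ask for any successor to exist. Both formulas $\phi_e$ have depth two and polynomial size.

Let $F$ be a frame on $\{1,\dots,n\}$. Two distinct vertices are \emph{adjacent} if an arc joins them in at least one direction. If the root has an arc to every other vertex, let $\iota(F)$ be the number of isomorphisms from the adjacency graph on $\{2,\dots,n\}$ onto $\Gamma_k$. Otherwise let $\iota(F):=0$. Let $V_e(F)$ be the set of valuations on $F$ that make $\phi_e$ true at the root.

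\begin{lemma}[Cancellation]\label{lem:cancel}
For every frame $F$ on $\{1,\dots,n\}$,
\[
|V_0(F)|-|V_1(F)|=2^{m+N}\,\iota(F)\,\til(\Theta).
\]
\end{lemma}

\begin{proof}
We consider only valuations with $r$ true at the root. A vertex is \emph{active} if it is a successor of the root and falsifies $r$. So $\phi_e$ says that every active vertex satisfies $\theta\wedge\link\wedge\mathsf{par}_e$. A valuation is \emph{complete} if
\begin{enumerate}
\item[(i)] every address $u$ is carried by an active vertex $v_u$, and
\item[(ii)] $v_u$ and $v_{u+\delta}$ are adjacent, for all $u$ and $\delta$.
\end{enumerate}
The root is not active, and there are only $N$ other vertices. Hence (i) implies that $u\mapsto v_u$ is a bijection onto $\{2,\dots,n\}$, and (ii) is then unambiguous. Completeness depends only on $F$ and on the values of $r$ and $a$.

\begin{fact}\label{fact:incomplete}
$V_0(F)$ and $V_1(F)$ contain equally many incomplete valuations.
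\end{fact}

\begin{proof}
Fix values of $r$ and $a$ at all vertices for which completeness fails. We construct an involution on the spins that preserves $\link$ at every active vertex, and that changes the spin parity of an active vertex exactly when its address is $0$. Such a map preserves $\theta$ and exchanges $\mathsf{par}_0$ with $\mathsf{par}_1$ at active vertices. It is therefore a bijection between the valuations of $V_0(F)$ and of $V_1(F)$ that have the fixed values.

Let $\mathrm{flip}(u,\delta)$ negate $s_\delta$ at every vertex with address $u$. These maps are commuting involutions. To \emph{flip the edge} $\{u,u+\delta\}$ is to apply both $\mathrm{flip}(u,\delta)$ and $\mathrm{flip}(u+\delta,-\delta)$. This preserves $\link$ at every vertex. Indeed, a comparison of $s_{\delta'}$ at $v$ with $s_{-\delta'}$ at $w$ matters only when $a(w)=a(v)+\delta'$, and in that case both spins are negated or neither is.

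For an address $u$, let $\pi_u$ flip all edges of a fixed path from $0$ to $u$ in $\Gamma_k$. The map $\pi_0$ is the identity. For $u\ne0$, the map $\pi_u$ changes the parity exactly at the vertices with address $0$ or $u$.

If (i) fails, take the first address $u$ that no active vertex carries. Then $\pi_u$ is the required involution.

If (i) holds and (ii) fails, take the first pair $(u,\delta)$ such that $v_u$ and $v_{u+\delta}$ are not adjacent. Then $\mathrm{flip}(u,\delta)$ alone preserves $\link$ at active vertices. Indeed, it can only affect arcs between a vertex of address $u$ and a vertex of address $u+\delta$. There is no such arc between active vertices, and arcs into the root are allowed because the root satisfies $r$. The composition of $\pi_u$ and $\mathrm{flip}(u,\delta)$ changes the parity exactly at address $0$, as required.
\end{proof}

\begin{fact}\label{fact:complete}
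$V_1(F)$ contains no complete valuation, and $V_0(F)$ contains exactly $2^{m+N}\iota(F)\til(\Theta)$ of them.
\end{fact}

\begin{proof}
Take a complete valuation in $V_e(F)$. The root has an arc to every other vertex. By $\link$, any arc between two distinct non-root vertices joins neighbouring addresses, and the facing colours and spins agree. Together with (ii), this has three consequences. The address map is an isomorphism onto $\Gamma_k$. The colours form a tiling. The spins define one bit for each edge of $\Gamma_k$, such that the sum of the four bits around $u$ is $e\cdot[u=0]$ modulo $2$.

Conversely, if the root has an arc to every other vertex, then any such isomorphism, tiling and family of bits give a complete valuation in $V_e(F)$. The $m-1$ propositions other than $r$ remain free at the root.

Adding the $N$ parity equations counts each edge twice, and gives $0=e$. So there is no solution for $e=1$. For $e=0$, the matrix of the system is the incidence matrix of a connected graph, which has rank $N-1$ over $\mathbb F_2$. There are $2^{2N-(N-1)}=2^{N+1}$ solutions. The total is $2^{m-1}\cdot2^{N+1}\cdot\iota(F)\til(\Theta)$.
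\end{proof}

The lemma follows from Facts~\ref{fact:incomplete} and~\ref{fact:complete}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper Bound.} As in \cite{GS}, guess a model and evaluate the formula in exponential time. For \MG, compare the counts for $\phi$ and $\neg\phi$.

\textbf{Lower Bound.} We first compute $\sum_F\iota(F)$. There are $N!$ bijections from $\{2,\dots,n\}$ to the addresses. For each of them, a frame in which it is counted is obtained by making three choices for each of the $2N$ edges of the torus, two for each of the $N$ non-root loops, and two for each of the $N+1$ arcs into the root. Hence
\[
\sum_F\iota(F)=N!\cdot3^{2N}\cdot2^{2N+1}=2\cdot36^N\,N! .
\]
Let $\psi_\Theta:=\sw(\phi_0,\phi_1)$. It has depth two and $m+1$ propositions, and the new proposition is free at the $N$ non-root vertices. Lemma~\ref{lem:cancel} gives
\begin{align*}
|\mathcal G_n^{\psi_\Theta}|
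&=2^N\bigl(|\mathcal G_n^{\phi_0}|+2^{n^2+mn}-|\mathcal G_n^{\phi_1}|\bigr)\\
&=2^{n^2+(m+1)n-1}+2^{m+1}\cdot144^N\cdot N!\cdot\til(\Theta).
\end{align*}
With Lemma~\ref{lem:tiling}, this is an affine reduction from any $f\in\cl{\#EXPTIME}$.

Now let $f,g\in\cl{\#EXPTIME}$. Build systems $\Theta$ for $f(x)$ and $\Theta'$ for $g(x)$, with the same $k$ and $c$. By the last display and \eqref{eq:switch}, we have $\mu_n(\sw(\psi_\Theta,\psi_{\Theta'}))\ge1/2$ iff $f(x)\ge g(x)$.
\end{proof}

Since $\cl{PEXP}\not\subseteq\cl{P/poly}$ \cite{BFT}, \MG{} for standard modal formulas of depth two has no circuits of polynomial size. This consequence is unconditional.

Lemma~\ref{lem:cancel} holds frame by frame, so the lower bound survives restrictions on the graphs.

\begin{corollary}
Let $\mathcal F$ be a class of frames decidable in polynomial time. Suppose that $\mathcal F$ contains all finite simple undirected graphs, or all finite strict partial orders, or all finite partial orders. Given a standard modal formula $\phi$ of depth two and $n$ in binary, it is \cl{PEXP}-complete to decide whether $\phi$ holds at the root of at least half of the models on $\{1,\dots,n\}$ whose frame is in $\mathcal F$.
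\end{corollary}

\begin{proof}
For the upper bound, also test that the guessed frame is in $\mathcal F$. Equation~\eqref{eq:switch} remains valid over $\mathcal F$. So the previous reduction works provided that, for each $k$, some frame of $\mathcal F$ has $\iota(F)>0$. For undirected graphs, join a root to all vertices of $\Gamma_k$. For strict partial orders, direct these edges away from the root, and direct $\Gamma_k$ from one side of its bipartition to the other. For partial orders, add all loops.
\end{proof}

\begin{remark}
At fixed depth $d$, the shift $\lambda_0$ cannot be avoided for standard modal logic. Take a model of $\phi$. At each vertex, keep only one witnessing arc for each true subformula $\Diamond\psi$, and then delete the vertices at distance more than $d$ from the root. What remains is a model of $\phi$ with at most $(|\phi|+1)^d$ vertices \cite{Halpern}. Since isolated vertices can be added freely, deciding $|\mathcal G_n^\phi|\ge1$ is in \cl{NP}. Hardness for \cl{\#EXPTIME} under multiplicative reductions would thus give $\cl{NP}=\cl{NEXPTIME}$, contradicting the nondeterministic time hierarchy theorem.
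\end{remark}

At unbounded depth, neither the shift nor the propositions are needed.

\begin{theorem}\label{thm:nexp}
Let $n$ be in binary. Deciding whether $|\mathcal G_n^\phi|\ge1$ is \cl{NEXPTIME}-complete, and \CG{} is \cl{\#EXPTIME}-complete under multiplicative reductions. Both lower bounds hold for standard modal formulas of unbounded depth without propositions.
\end{theorem}

\begin{proof}
The upper bounds follow by guessing a model. For the lower bounds, by Lemma~\ref{lem:tiling}, it suffices to turn $\Theta$ into a pair $(\phi,n)$ with $|\mathcal G_n^\phi|=(n-1)!\,\til(\Theta)$. We first allow propositions.

Let $h:=2k$. Write the address bits as $a_1,\dots,a_h$, where $a_1$ is the least significant bit of the first coordinate. Add propositions $\ell_0,\dots,\ell_h$. Let $\mathsf{lev}_j$ say that $\ell_j$ is the only true one among them and, if $j<h$, that $a_{j+1},\dots,a_h$ and all colour bits are false. Define
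\begin{align*}
\chi_h:={}&\mathsf{lev}_h\wedge\theta\wedge\Box\ell_h\wedge\Diamond a_1\wedge\Diamond\neg a_1\\
&\wedge\match\Bigl(\bigl((a+\delta,\col_\delta)\triangleright(a,\col_{-\delta})\bigr)_{\delta\in\{(1,0),(0,1)\}}\Bigr),\\
\chi_j:={}&\mathsf{lev}_j\wedge\cpy(a_1,\dots,a_j)\wedge\Diamond a_{j+1}\wedge\Diamond\neg a_{j+1}\wedge\Box\chi_{j+1}\qquad(j<h).
\end{align*}

\begin{fact}\label{fact:tight}
Every model of $\chi_0$ has at least $n_0:=2N-1$ vertices, and $|\mathcal G_{n_0}^{\chi_0}|=(n_0-1)!\,\til(\Theta)$.
\end{fact}

\begin{proof}
By induction on $j\le h$, every word of length $j$ is the value of $(a_1,\dots,a_j)$ at some vertex that satisfies $\chi_j$. These $2N-1$ vertices are distinct. Suppose there are no others. A vertex of level $j<h$ then has a determined valuation, and its successors are exactly its two extensions. A vertex of level $h$ with address $u$ can only have as successors the vertices of level $h$ with addresses $u+(1,0)$ and $u+(0,1)$. These two differ in $a_1$, so both are successors. Hence the colours form a tiling. Conversely, each tiling and each naming of the non-root vertices gives exactly one model.
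\end{proof}

Let $p_1,\dots,p_M$ be the propositions of $\chi_0$. Put $\eta_0:=\Box\bot$ and $\eta_{i+1}:=\Diamond\top\wedge\Box\eta_i$. Then $\eta_i$ says that every maximal walk from the current vertex has length $i$. Call a vertex a \emph{cell} if it satisfies $\mathsf{cell}:=\Diamond\eta_0\wedge\Diamond\eta_{M+1}$. The formulas $\eta_0,\dots,\eta_{M+1}$ and $\mathsf{cell}$ are pairwise incompatible.

Define a translation that commutes with Boolean connectives by $p_i^*:=\Diamond\eta_i$ and $(\Diamond\psi)^*:=\Diamond(\mathsf{cell}\wedge\psi^*)$. Let
\[
\phi:=\mathsf{cell}\wedge\chi_0^*,\qquad n:=n_0+M+2 .
\]
Consider an $n$-vertex model of $\phi$. Its cells, with the induced arcs and with $p_i$ read as $\Diamond\eta_i$, form a model of $\chi_0$. So there are at least $n_0$ cells. Since the root is a cell, each $\eta_i$ with $0\le i\le M+1$ holds at some vertex $w_i$. Therefore there are exactly $n_0$ cells, each $w_i$ is unique, and there is no other vertex.

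The vertex $w_0$ has no successor, and the only successor of $w_{i+1}$ is $w_i$. A cell has arcs to $w_0$, to $w_{M+1}$, and to those $w_i$ for which it satisfies $p_i$. Conversely, any placement of the $w_i$ among the non-root vertices, together with any model of $\chi_0$ on the remaining vertices, gives exactly one model of $\phi$ in this way. There are $(n-1)!/(n_0-1)!$ placements, and Fact~\ref{fact:tight} concludes the proof.
\end{proof}

Both constructions scale down. For unary $n$, the \cl{\#P}-hardness in \cite{GS} comes from propositional counting on a single vertex. It persists when there are few propositions.

\begin{corollary}
Let $n$ be in unary. Under affine reductions, \CG{} is \cl{\#P}-complete for standard modal formulas without propositions. The same holds for standard modal formulas of depth two with at most $2\log_2n$ propositions.
\end{corollary}

\begin{proof}
Membership is in \cite{GS}. For $f\in\cl{\#P}$, apply Lemma~\ref{lem:tiling} with $k$ logarithmic in $|x|$ and $k\ge4c+6$. Then $n$ is polynomial in both constructions, and $\psi_\Theta$ has $2k+4c+6\le3k\le2\log_2n$ propositions.
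\end{proof}

We finish by showing that depth two is optimal in Theorem~\ref{thm:main}, and that the formula must be part of the input, unless $\cl{CH}=\cl{PEXP}$.

\begin{theorem}\label{thm:easy}
Let $n$ be in binary. \CG{} is in \cl{FCH}, and \MG{} is in \cl{CH}, in each of the following cases:
\begin{enumerate}
\item $\phi$ is a \Ks-formula of depth at most one;
\item $\phi$ is a fixed \Ks-formula;
\item $\phi$ is a standard modal formula whose depth and number of propositions are both bounded by constants.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:closure}, it suffices to treat counting.

\emph{Case 1.} The arcs that leave non-root vertices are irrelevant and contribute a factor $2^{n(n-1)}$. Let $c(\tau)$ be the number of valuations of one vertex that have $0$-type $\tau$. Add $2^{|\mathcal P|}$ to $c(0)$ to account for a vertex that is not a successor of the root. The coefficient of $z^s$ in $(\sum_\tau c(\tau)z^\tau)^{n-1}$ then counts the ways to label the non-root vertices, and to choose successors of the root among them, so that the $0$-types of these successors sum to $s$. The truth of $\phi$ is computable in polynomial time from $s$, the valuation of the root and the presence of a loop at the root. We sum over these data and apply Lemmas~\ref{lem:closure} and~\ref{lem:coef}.

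\emph{Case 2.} Let $T$ be the set of $0/1$ vectors indexed by the subformulas of $\phi$. It has constant size. Say that $\tau\in T$ is \emph{consistent} with $j\in\mathbb N^T$, written $\tau\sim j$, if we obtain $\tau$ when we evaluate all subformulas using the propositions of $\tau$ and the values $\#\psi=\sum_{\sigma:\sigma_\psi=1}j_\sigma$. Label the vertices of a frame by elements of $T$. By induction on subformulas, the labels are the true vectors of truth values iff each label is consistent with the numbers of successors carrying each label. Grouping by the number $n_\tau$ of vertices labelled $\tau$, and by the label $\rho$ of the root, gives
\[
|\mathcal G_n^\phi|=\sum_{\sum_\tau n_\tau=n}\ \sum_{\rho:\rho_\phi=1}\frac{(n-1)!\,n_\rho}{\prod_\tau n_\tau!}
\prod_{\tau\in T}\Biggl(\sum_{j:\tau\sim j}\ \prod_{\sigma\in T}\binom{n_\sigma}{j_\sigma}\Biggr)^{n_\tau},
\]
where $j$ ranges over $\{0,\dots,n\}^T$ and $0^0=1$. All summation indices have $O(\log n)$ bits, so Lemma~\ref{lem:closure} applies.

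\emph{Case 3.} After renaming, there are finitely many possible sets of propositions. Over each of them, there are finitely many formulas of the given depth up to equivalence. Fix a finite pointed model that separates each inequivalent pair. Evaluating $\phi$ on these models identifies its class in polynomial time, and Case~2 applies.
\end{proof}

Theorems~\ref{thm:main}, \ref{thm:nexp} and~\ref{thm:easy} together cover all constant bounds on the two parameters.

\begin{corollary}\label{cor:dichotomy}
Let $d,m\in\mathbb N\cup\{\infty\}$. Consider \CG{} with $n$ in binary, for standard modal formulas of depth at most $d$ with at most $m$ propositions. If $d=\infty$, or if $d\ge2$ and $m=\infty$, it is \cl{\#EXPTIME}-complete under affine reductions. In all other cases it is in \cl{FCH}.
\end{corollary}

\section{Open problems}\label{sec:open}

\begin{itemize}
\item How hard is it to approximate $\mu_n(\phi)$ within an additive constant when $n$ is in binary? Our reductions produce differences that are far too small to answer this question.
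\item Which level of \cl{CH} corresponds to trees of a given modal depth, or to graphs at depth one? The bounds of Theorem~\ref{thm:ch} match only when all depths are taken together.
\item What is the analogue of Corollary~\ref{cor:dichotomy} for \Ks? The remaining case is that of a fixed depth $d\ge2$ and a fixed number of propositions, where \Ks{} still has infinitely many inequivalent formulas.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:tiling}}

We may assume that $f$ counts the accepting computations of a machine with one tape, infinite to the right. The head starts on cell $0$, moves at every step and never falls off the tape. There is one accepting state $q_f$, and it has no outgoing transition. The usual simulations achieve this with polynomial slowdown and preserve the number of accepting computations. Choose $k_0\ge2$ so that $2^{k_0(|x|)}$ exceeds both $|x|$ and the running time.

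The colours are a neutral colour $\circ$, the tape symbols $\sigma$, the pairs $(q,\sigma)$ of a state and a symbol, and signals $q^{\to}$ and $q^{\leftarrow}$. Each colour receives one $c$-bit code. We list the colours of a tile as (south, north, west, east). In rows $0,\dots,2^k-2$, the formula $\theta$ allows exactly the following tiles:
\begin{itemize}
\item $(\sigma,\sigma,\circ,\circ)$ and $((q_f,\sigma),(q_f,\sigma),\circ,\circ)$;
\item $((p,\sigma),\sigma',\circ,q^{\to})$ for each transition from $(p,\sigma)$ that writes $\sigma'$, enters $q$ and moves right, and $((p,\sigma),\sigma',q^{\leftarrow},\circ)$ for each such transition that moves left;
\item $(\sigma,(q,\sigma),q^{\to},\circ)$ and $(\sigma,(q,\sigma),\circ,q^{\leftarrow})$.
\end{itemize}
In column $i$ of the last row, $\theta$ allows exactly the tiles $(\gamma,\mathit{init}_i,\circ,\circ)$. Here $\gamma$ is a tape symbol or a pair $(q_f,\sigma)$, and $\mathit{init}_i$ is the $i$-th letter of the initial configuration. Such a formula has size polynomial in $|x|$ and $k$.

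The last row forces the south colours of row $0$ to spell the initial configuration. Suppose that the south colours of a row $y<2^k-1$ spell a configuration reached in at most $y$ steps. A signal can only lie between a tile of the second kind and a tile of the third kind. Only the column of the head can carry a tile of the second kind. The head stays within columns $0,\dots,2^k-1$, so no signal crosses the seam of the torus.

Consequently, if the configuration is not accepting, the ways to tile row $y$ correspond bijectively to its transitions, and the north colours spell the next configuration. If it is accepting, there is exactly one way, which copies it. Finally, the last row can be completed iff the configuration below it is accepting, and then in exactly one way. Tilings therefore correspond bijectively to accepting computations. \qed

\end{document}
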